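# The Price of an Unknown Nonlinear Mixing in Linear Quadratic Control with Untrusted Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Yue showed that a linear quadratic controller can use predictions of latent disturbance components safely by learning how far to trust each one. Their guarantee includes the error of an estimate of the mixing function, which they bound only for linear mixing. We determine, up to constants, the unavoidable cost of not knowing a nonlinear mixing.

We consider a known, well-conditioned system with $k\ge3$ states and latent components, $m\le k$ inputs, and bounded adversarial latent variables and predictions. The mixing is a well-conditioned linear map composed with an $e^{\delta}$-bi-Lipschitz bijection that fixes the origin, where $\delta\le1$. Apart from the terms for prediction error and the finite prediction window, the optimal excess cost per step over $T$ steps is

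$$\Theta\Big(\min\Big\{1,\ \frac mT+\delta^2\Big(\log_+\frac{m}{\log T}+T^{-1/k}\Big)^2\Big\}\Big),$$

with constants independent of $k,m,T$ and $\delta$. The lower bound holds for all randomized policies, even with exact latent predictions. The upper bound is attained by a deterministic policy that does not know $\delta$. In particular, a distortion of $1+1/\log m$ keeps the competitive ratio bounded away from one at every horizon polynomial in $m$.

## 1 Introduction

Disturbances in a control system often come from several sources, only some of which can be predicted well. Li, Liu and Yue [1] model the disturbance as $f(s_t)$, where $s_t\in\mathbb R^k$ is latent and $f$ is a mixing function. Their policy DISC learns one confidence parameter per component. For general mixing and bounded latent variables, their Theorem 4.3 states

$$\mathbb E[\mathsf{CR}(\mathrm{DISC})]\le 1+O\Big(\sum_{i=1}^k\frac{\bar\varepsilon(i)}{\Omega(T/w)+\bar\varepsilon(i)}\Big)+O(\rho^{2w})+O\Big(\frac{\bar\eta}{T}+\frac{wk^2}{\sqrt T}\Big).\tag{1}$$

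Here $\bar\varepsilon(i)$ is the prediction error of component $i$, $w$ is the prediction window, $\rho<1$, and $\bar\eta$ is the cumulative error in estimating the mixing.

For linear mixing of independent sources, their Corollary B.1 makes $\bar\eta/T$ small after polynomially many steps. They note that (1) does not need independence, and they raise the question of sample-efficient algorithms in their model. We ask how small the last term of (1) can be made by any policy that learns the mixing from what it observes.

**Contributions.** We answer this question for mixings within a distortion $e^\delta\le e$ of a well-conditioned linear map. Under Assumptions 1 and 2, on instances with offline cost $J^\star=\Omega(T)$, our policy satisfies

$$\frac{J}{J^\star}\le 1+O\Big(\sum_{i=1}^k\frac{\bar\varepsilon(i)}{T/w+\bar\varepsilon(i)}\Big)+O(\rho^{2w})+\underbrace{O(\Delta)}_{\textit{price of the unknown mixing}},\tag{2}$$

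where, with $m$ control inputs,

$$\Delta:=\min\Big\{1,\ \frac mT+\delta^2\mathsf L^2\Big\},\qquad \mathsf L:=\log_+\frac m{\log T}+T^{-1/k}.\tag{3}$$

Conversely, for every system satisfying Assumption 1, every policy has ratio $1+\Omega(\Delta)$ on some instance with exact latent predictions (Theorems 4.1 and 4.2). The cost of nonlinearity therefore has three regimes.

| Horizon | Order of $\delta^2\mathsf L^2$ |
|---|---|
| $T\le e^m$ | $\delta^2\log^2(em/\log T)$ |
| $e^m\le T\le e^k$ | $\delta^2$ |
| $T\ge e^k$ | $\delta^2T^{-2/k}$ |

The rates $m/T$ and $T^{-2/k}$ are familiar from regression. The main new point is the first regime. There, a vanishing distortion can cause a constant loss, and the amplification depends on the number of inputs rather than the number of latent components.

Two further bounds locate the difficulty (Proposition 4.4). If $f$ is known, the price is $O(k/T)$. If the latent predictions have a fixed product law, the logarithm disappears at polynomial horizons.

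For the lower bound we construct near-isometries that rotate a superpolynomial number of planes, with an independent choice of direction in each. For the upper bound we prove an approximation lemma that trades accuracy against the complexity of a kernel model. We apply it to an approximate transpose of the unknown map, which replaces $k$ by $m$.

**Related Work.** The closest geometric results are those of Kalton [6] and Matoušková [7]. They show that the worst-case distance from a near-isometry of the $k$-dimensional ball to the isometries has order $\delta\log k$, while this is small. Our results give the corresponding error for an arbitrary learner with $T$ examples. Appendix A discusses earlier work and the ideas we borrow.

## 2 Problem Formulation

*Notation.* We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_2$ for the $L_2$ norm of a random vector. The unit ball of $\mathbb R^n$ is $\mathbb B^n$, the coordinatewise product of vectors is $\lambda\circ s$, and $\log_+=\max\{\log,0\}$. Throughout, $k\ge3$, $1\le m\le k$, $T\ge2$, $w\ge1$ and $0\le\delta\le1$.

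### 2.1 Control with an Unknown Mixing

The state $x_t\in\mathbb R^k$ and the input $u_t\in\mathbb R^m$ obey

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad d_t=f(s_t),\qquad x_0=0.$$

The cost of a policy is

$$J=\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T.$$

Here $(A,B)$ is stabilizable, $Q,R\succ0$, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. Put $\Sigma=R+B^\top PB$, $K=\Sigma^{-1}B^\top PA$ and $F=A-BK$. Fix $C_F$ and $\rho\in(0,1)$ with $\|F^j\|\le C_F\rho^j$ for all $j$.

**Assumption 1.** The system is known and $B$ has full column rank. A known number $\kappa\ge1$ bounds $\|A\|$, $\|B\|$, $1/\sigma_{\min}(B)$, $\|Q^{-1}\|$, $\|R\|$, $\|R^{-1}\|$, $\|P\|$, $C_F$ and $1/(1-\rho)$.

**Assumption 2.** The mixing is $f(s)=\theta\varphi(s)$, where the matrix $\theta$ satisfies $\|\theta\|,\|\theta^{-1}\|\le\kappa$, and $\varphi$ is a bijection of $\mathbb R^k$ with $\varphi(0)=0$ and

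$$e^{-\delta}\|s-s'\|\le\|\varphi(s)-\varphi(s')\|\le e^{\delta}\|s-s'\|.$$

All latent variables and their predictions lie in $\mathbb B^k$.

The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

The policy does not know $f$. At time $t$ it has seen $x_0,\dots,x_t$, and hence $d_0,\dots,d_{t-1}$. For each $j<w$ with $t+j<T$, it also receives a prediction in one of two forms:

- a *latent* prediction $\tilde s_{t+j|t}$, as in [1];
- a *mixed* prediction $f(\tilde s_{t+j|t})$, which has not been disentangled.

DISC, combined with any estimator of $f$ computed from these observations, is such a policy.

### 2.2 Performance Benchmark

Let $J^\star$ be the optimal offline cost and let $\mathsf{DR}=J-J^\star$ be the dynamic regret. For a confidence vector $\lambda\in[0,1]^k$, define

$$E_j(\lambda)=\sum_{t<T-j}\|s_{t+j}-\lambda\circ\tilde s_{t+j|t}\|^2,\qquad \mathsf U(\lambda)=\Big(\sum_{j<w}\rho^j\sqrt{E_j(\lambda)}\Big)^2.$$

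Then $\mathsf U=\min_\lambda\mathsf U(\lambda)$ is the prediction error left by the best confidence vector in hindsight.

The error measure of [1] is

$$\bar\varepsilon(i)=\sum_{j<w}\rho^{2j}\sum_{t<T-j}\big(s_{t+j}(i)-\tilde s_{t+j|t}(i)\big)^2.$$

To compare the two, take $\lambda(i)=1$ when $w\bar\varepsilon(i)\le\sum_ts_t(i)^2$, and $\lambda(i)=0$ otherwise. The Cauchy–Schwarz inequality gives

$$\mathsf U\le C\sum_{i=1}^k\min\Big\{w\bar\varepsilon(i),\ \sum_ts_t(i)^2\Big\}\le CT\sum_{i=1}^k\frac{\bar\varepsilon(i)}{T/w+\bar\varepsilon(i)}.\tag{4}$$

So a guarantee in terms of $\mathsf U$ implies the componentwise term in (1).

## 3 Transposed Kernel Policy

### 3.1 Warm-Up: From Control to Regression

Define

$$\Gamma_j=\Sigma^{-1/2}B^\top(F^\top)^jP,\qquad y_t=\sum_{j<T-t}\Gamma_jd_{t+j},\qquad \hat y_t=-\Sigma^{1/2}(u_t+Kx_t).$$

Assumption 1 gives $\|\Gamma_j\|\le C\rho^j$. Since $P\succeq Q$, all $m$ singular values of $\Gamma_0$ are at least $c$. The following lemma is standard [2, 3, 4], and Appendix B includes a proof.

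**Lemma 1.** *Every policy satisfies $\mathsf{DR}=\sum_t\|y_t-\hat y_t\|^2$. Moreover, $c\sum_t\|d_t\|^2\le J^\star\le C\sum_t\|d_t\|^2$.*

It is therefore enough to learn maps such as $z\mapsto\Gamma_jf(\lambda\circ z)$. Neither $f$ nor $\lambda$ needs to be identified. We use the following property of these maps.

**Definition 3.1.** A map $g$ between Euclidean spaces is *$\eta$-quasi-additive* if, for all $a$ and $b$,

$$\|g(a+b)-g(a)-g(b)\|\le\eta(\|a\|+\|b\|).$$

It is *$\eta$-quasi-affine* if $g(x+\cdot)-g(x)$ is $\eta$-quasi-additive for every $x$.

### 3.2 Features

In dimension $n$, let $\nu=N(0,I/n)$. For $0<\sigma\le1$, let $\psi_\sigma(z)\in L_2(\nu)$ be the density of $N(z,\sigma^2I/n)$ with respect to $\nu$. A Gaussian integral gives

$$\|\psi_\sigma(z)\|^2=\big(\sigma^2(2-\sigma^2)\big)^{-n/2}\exp\Big(\frac{n\|z\|^2}{2-\sigma^2}\Big)\le\sigma^{-n}e^{n\|z\|^2}.\tag{5}$$

*Coarse features.* For $T\ge n$, let $M$ be the least element of $\{1,4,16,\dots\}$ with $M\ge n/\log(eT/n)$. Set

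$$\phi^{\rm c}_n(x)=2^{-1/2}\Big(x,\ e^{-n/(2M)}\psi_1\big(x/\sqrt M\big)\Big).$$

The associated kernel is $\frac12\langle x,x'\rangle+\frac12\exp\big(n(\langle x,x'\rangle-1)/M\big)$.

*Fine features.* For $n=k$ and $T>e^k$, let $\sigma_j=2^{-j/2}$ and $b_j=(e/\sigma_j)^k$. Let $j_*$ be the largest $j$ with $b_j\le T$. With $\mathcal Z=\sum_{j=0}^{j_*}\sigma_j\sqrt{b_j}$ and $p_j=\sigma_j\sqrt{b_j}/\mathcal Z$, set

$$\phi^{\rm f}(x)=2^{-1/2}\Big(x,\ \big(\sqrt{p_j/b_j}\,\psi_{\sigma_j}(x)\big)_{0\le j\le j_*}\Big).$$

Both maps are continuous, and by (5) they have norm at most one on the unit ball. Part (a) of the next lemma is the main ingredient of the upper bound. The proof is in Appendix C.

**Lemma 2** (Approximation).

*(a) Let $T\ge n$. Let $g$ be a Borel, $\eta$-quasi-additive map from $\mathbb R^n$ to a Euclidean space, with $\|g(x)\|\le\Lambda\|x\|$. For every finitely supported probability measure $\mu$ on $\mathbb B^n$, there is a linear operator $W$ with*

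$$\|g-W\phi^{\rm c}_n\|_{L_2(\mu)}\le C\eta\Big(1+\log_+\frac n{\log T}\Big),\qquad\|W\|_{\rm HS}^2\le C(n\Lambda^2+\eta^2T).$$

*(b) Let $T>e^k$. Let $g:\mathbb R^k\to\mathbb R^m$ be $\eta$-quasi-affine and $\Lambda$-Lipschitz, with $g(0)=0$. There is a linear operator $W$ with*

$$\sup_{\mathbb B^k}\|g-W\phi^{\rm f}\|\le4\eta T^{-1/k},\qquad\|W\|_{\rm HS}^2\le C(m\Lambda^2+\eta^2T^{1-2/k}).$$

### 3.3 The Policy (TKP)

The policy uses an online learner REG. In round $i$, the learner sees $z_i\in\mathbb B^k$, predicts $\hat y_i\in\mathbb R^m$, and then receives a label $y_i$. It starts from $W_1=0$ and distinguishes three cases.

- **If $T<m$,** it predicts zero.
- **If $m\le T\le e^k$,** it defines
$$D_i(y)=\max_{v\in\mathbb B^m}\big|\langle y,v\rangle-\langle z_i,W_i\phi^{\rm c}_m(v)\rangle\big|$$
and predicts a minimizer $\hat y_i$ of $D_i$. After seeing $y_i$, it picks $v_i$ attaining $D_i(y_i)$ and updates
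$$W_{i+1}=W_i+\tfrac12\big(\langle y_i,v_i\rangle-\langle z_i,W_i\phi^{\rm c}_m(v_i)\rangle\big)\,z_i\otimes\phi^{\rm c}_m(v_i).$$
- **If $T>e^k$,** it predicts $\hat y_i=W_i\phi^{\rm f}(z_i)$ and updates $W_{i+1}=W_i+\frac12(y_i-\hat y_i)\otimes\phi^{\rm f}(z_i)$.

In the middle case the model is linear in the input $z$ and nonlinear in the output direction $v$. This is why only $m$ enters the logarithm.

For latent predictions put $z_{t+j|t}=\tilde s_{t+j|t}$. For mixed predictions put $z_{t+j|t}=f(\tilde s_{t+j|t})/(e\kappa)$. In both cases $z_{t+j|t}\in\mathbb B^k$.

> **Algorithm 1: Transposed Kernel Policy (TKP)**
>
> For each $j<w$, create $j+1$ copies of REG. At time $t$:
>
> 1. For each $j<\min\{w,T-t\}$, select the copy numbered $t\bmod(j+1)$.
> 2. If that copy was queried before, give it its pending label, which is $\Gamma_jd_{t-1}$.
> 3. Query it at $z_{t+j|t}$ to obtain $\hat y_{t,j}$.
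> 4. Play $u_t=-Kx_t-\Sigma^{-1/2}\sum_j\hat y_{t,j}$.

## 4 Main Results

### 4.1 A Lower Bound for All Policies

**Theorem 4.1.** *Fix any system satisfying Assumption 1 and any possibly randomized policy.*

*(a) If the policy receives latent predictions, there is an instance satisfying Assumption 2 with $\bar\varepsilon(i)=0$ for all $i$ and $\mathbb E[\mathsf{DR}]\ge cT\Delta$.*

*(b) If the policy receives both latent and mixed predictions, there is an instance satisfying Assumption 2 with $\mathsf U=0$ and $\mathbb E[\mathsf{DR}]\ge cT\Delta$.*

*In both cases $\|s_t\|\ge1/4$ for all $t$. Hence $J^\star=\Theta(T)$ and $\mathbb E[J]/J^\star\ge1+c\Delta$.*

The proof is in Appendix E. Part (a) holds for every window, including $w=T$, where the whole latent sequence is known in advance. Part (b) shows that also knowing the image of each prediction under the true mixing does not remove the cost.

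### 4.2 A Matching Upper Bound

**Theorem 4.2.** *Under Assumptions 1 and 2, with either latent or mixed predictions, TKP satisfies*

$$\mathsf{DR}\le C\big(\mathsf U+T\rho^{2w}+T\Delta\big)\qquad\text{and}\qquad J\le CJ^\star.$$

The proof is in Appendix D. Together with (4), the theorem gives (2). The two theorems also determine how much nonlinearity is compatible with near-optimal consistency.

**Corollary 4.3.** *Fix $\kappa$ and $a\in(0,1)$. Let $m$, $w$ and $T/m$ tend to infinity, with $\log T\le m^{1-a}$. Consider instances satisfying Assumptions 1 and 2, with exact latent predictions and $\|s_t\|\ge1/4$. A worst-case ratio of $1+o(1)$ is attainable if and only if $\delta\log m\to0$.*

*Proof.* In this range $\mathsf L=\Theta(\log m)$, so $\Delta\to0$ exactly when $\delta\log m\to0$. Apply Theorems 4.1(a) and 4.2. ∎

### 4.3 Known Mixing and Independent Components

**Proposition 4.4.** *Suppose that Assumptions 1 and 2 hold and that predictions are latent.*

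*(a) If $f$ is known, there is a policy with $\mathsf{DR}\le C(\mathsf U+T\rho^{2w}+k)$.*

*(b) Let $f$ be fixed and unknown. Suppose that, for each $j$, the predictions $\tilde s_{t+j|t}$ have a common law with independent coordinates. Their dependence over time may be arbitrary. There is a policy such that, for every fixed $\lambda\in[0,1]^k$,*

$$\mathbb E[\mathsf{DR}]\le C\big(\mathbb E[\mathsf U(\lambda)]+T\rho^{2w}+k^{3/2}+\delta^2T\big).$$

The proof is in Appendix F.

## 5 Examples

Take $A=I_k/2$, $B=\begin{bmatrix}I_m\\0\end{bmatrix}$, $Q=I_k$ and $R=I_m$. This system splits into scalar systems, so Assumption 1 holds with an absolute $\kappa$. Let $k\to\infty$, with $T=k^{10}$ and $\delta=1/\log k$.

**Example A: Two inputs.** If $m=2$, then $\Delta=\Theta(1/\log^2k)$. The price of the unknown mixing vanishes.

**Example B: One input per state.** If $m=k$, as in the voltage control application of [1], then $\Delta=\Theta(1)$. No policy is near-optimal in the worst case, although the distortion tends to one. The price falls to $O(1/\log^2k)$ under the independence hypothesis of Proposition 4.4(b), and to $O(k^{-9})$ if the mixing is known.

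## 6 Concluding Remarks

For the mixings considered here, the estimation and learning terms in (1) can be replaced by $\Delta$ and by nothing of smaller order. Learning which components to trust costs $O(k/T)$. Learning how they are mixed can take superpolynomially long, even at vanishing distortion.

**Limitations and Future Directions.** We do not claim that the optimization defining $D_i$ takes polynomial time. Ordinary kernel gradient descent with $\phi^{\rm c}_k$ avoids that optimization. By Lemmas 2 and 4, it attains the same bound with $m$ replaced by $k$, which is optimal when $m=k$. An efficient optimal policy for $m\ll k$ remains open.

The lower bound concerns the full class in Assumption 2, and a known low-dimensional parametric family may be easier. We have also not determined the optimal rate under independence.

## A Related Work

**Control with Predictions.** Scalar confidence parameters for linear quadratic control were introduced in [2]. The latent model and the confidence vector come from [1]. The negative result in [1] concerns a fixed confidence vector, whereas Theorem 4.1 applies to every policy.

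**Learning Disentangled Representations.** Horan, Richardson and Weiss [12] study locally isometric mixing. Buchholz and Schölkopf [13] prove approximate identifiability for nearly isometric mixing. Their results concern the population distribution, with constants that depend on the dimension. Our question is the joint dependence on dimension and sample size.

**Near-Isometries and Quasi-Linear Maps.** Approximation of near-isometries goes back to John [5]; see [8] for a survey. Kalton [6] proved the $O(\delta\log k)$ bound. Matoušková [7] showed that the logarithm is needed, using logarithmic spirals in orthogonal planes. Her construction is the starting point for our lower bound, but it has only $k/2$ planes, whose rotations can be learned quickly. We superpose spirals in many nearly orthogonal planes.

The logarithmic profile and the transposition of quasi-linear maps belong to the theory of twisted sums [10]. Estimating such maps on dyadic random sums is an idea from [11]. The scalar approximation in Lemma 5 is a form of a theorem of Brudnyi and Kalton [9], and we include a short proof. To our knowledge, the tradeoff in Lemma 2(a) and the construction that matches it are new.

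**Online Regression.** Lemma 4 is the classical bound for gradient descent [14]. Running several copies to handle delay follows [15]. The fine features implement chaining, as in [16, 17], and the bump construction is the standard nonparametric lower bound.

## B Useful Lemmas

### B.1 Proof of Lemma 1

Let $v_T=0$ and $v_t=Pd_t+F^\top v_{t+1}$, so that $y_t=\Sigma^{-1/2}B^\top v_t$. Put $V_t(x)=x^\top Px+2x^\top F^\top v_t$. Using the Riccati equation and completing the square gives

$$x_t^\top Qx_t+u_t^\top Ru_t+V_{t+1}(x_{t+1})=V_t(x_t)+\|y_t-\hat y_t\|^2+c_t,$$

where $c_t=d_t^\top Pd_t+2d_t^\top F^\top v_{t+1}-\|y_t\|^2$ does not depend on the policy.

Sum over $t$. An offline policy can take $\hat y_t=y_t$, so $J^\star=\sum_tc_t$ and the identity follows. Young's convolution inequality gives $\sum_t\|v_t\|^2\le C\sum_t\|d_t\|^2$, which proves the upper bound on $J^\star$. The lower bound follows from $d_t=x_{t+1}-Ax_t-Bu_t$ and $Q,R,P\succeq cI$. ∎

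### B.2 Near-Isometries Are Quasi-Affine

**Lemma 3.** *The maps $\varphi$ and $\varphi^{-1}$ in Assumption 2 are $280\delta$-quasi-affine. If $g_i$ is $\eta_i$-quasi-affine and $\Lambda_i$-Lipschitz for $i=1,2$, then $x\mapsto g_2(g_1(x))$ is $(\Lambda_2\eta_1+\Lambda_1\eta_2)$-quasi-affine.*

*Proof.* Fix $x$ and let $\chi=\varphi(x+\cdot)-\varphi(x)$. Since $e^{2\delta}-1\le7\delta$, polarization gives

$$|\langle\chi(a),\chi(z)\rangle-\langle a,z\rangle|\le11\delta(\|a\|^2+\|z\|^2).$$

Let $r=\|a\|+\|b\|$ and $D=\chi(a+b)-\chi(a)-\chi(b)$, and suppose $D\ne0$. By surjectivity there is a $z$ with $\chi(z)=rD/\|D\|$, and then $\|z\|\le er$. Apply the inequality to $a+b$, $a$ and $b$:

$$r\|D\|=\langle D,\chi(z)\rangle\le33(1+e^2)\delta r^2\le280\delta r^2.$$

The same proof applies to $\varphi^{-1}$.

For the composition, write $y=g_1(x)$, $g_1(x+a)=y+a'$ and $g_1(x+b)=y+b'$. Then $g_1(x+a+b)$ is within $\eta_1r$ of $y+a'+b'$, and $\|a'\|+\|b'\|\le\Lambda_1r$. The two properties of $g_2$ now give the claim. ∎

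### B.3 Gradient Descent

**Lemma 4.** *Let $\phi_i$ be vectors of norm at most one in a Hilbert space. Let $W_1=0$ and $W_{i+1}=W_i+\frac12(y_i-W_i\phi_i)\otimes\phi_i$. For every Hilbert–Schmidt operator $W$,*

$$\sum_i\|y_i-W_i\phi_i\|^2\le2\sum_i\|y_i-W\phi_i\|^2+4\|W\|_{\rm HS}^2.$$

*Proof.* With $r=y_i-W_i\phi_i$ and $r^*=y_i-W\phi_i$,

$$\|W_i-W\|_{\rm HS}^2-\|W_{i+1}-W\|_{\rm HS}^2\ge\langle r,r-r^*\rangle-\tfrac14\|r\|^2\ge\tfrac14\|r\|^2-\tfrac12\|r^*\|^2.$$

Sum over $i$. ∎

The bound holds for all $W$ at once, so $W$ may be chosen after the sequence is known.

### B.4 An Approximate Transpose

**Lemma 5.** *Let $g:\mathbb R^k\to\mathbb R^m$ be $\eta$-quasi-additive and $\Lambda$-Lipschitz. There is a Borel map $g^*:\mathbb R^m\to\mathbb R^k$ with*

$$|\langle g(x),v\rangle-\langle x,g^*(v)\rangle|\le6\eta\|v\|\qquad(x\in\mathbb B^k,\ v\in\mathbb R^m).\tag{6}$$

*It is $12\eta$-quasi-additive and satisfies $\|g^*(v)\|\le(\Lambda+6\eta)\|v\|$.*

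*Proof.* Quasi-additivity forces $g(0)=0$. If $\eta=0$ or $\Lambda=0$, then $g$ is linear and we take its transpose. Otherwise fix a unit vector $v$, and let $o$ be the odd part of $\langle g(\cdot),v\rangle$. The even part is at most $\eta$ in absolute value on $\mathbb B^k$.

Let $X_1,X_2,\dots$ be i.i.d. with mean zero and finite support in $\mathbb B^k$. Put $a_j=2^{-j}\mathbb E\,o(X_1+\dots+X_{2^j})$. A sum of $2^j$ terms has $L_2$ norm at most $2^{j/2}$. Hence

$$|a_{j+1}-a_j|\le\eta2^{-j/2},\qquad |a_j|\le\Lambda2^{-j/2}.$$

It follows that $|\mathbb E\,o(X_1)|=|a_0|\le4\eta$.

Thus the concave envelope of $o$ on $\mathbb B^k$ is at most $4\eta$ at the origin. A supergradient $\ell_v$ there satisfies $o(x)\le4\eta+\langle x,\ell_v\rangle$, and oddness gives the corresponding lower bound. Adding the even part,

$$|\langle g(x),v\rangle-\langle x,\ell_v\rangle|\le5\eta\qquad(x\in\mathbb B^k).$$

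Fix an ordered finite $(\eta/\Lambda)$-net of the unit sphere. Set $g^*(0)=0$ and $g^*(v)=\|v\|\ell_{v'}$, where $v'$ is the first net point within $\eta/\Lambda$ of $v/\|v\|$. This map is Borel and satisfies (6). The other two claims follow from (6) by taking a supremum over $x$, since $\langle g(x),v\rangle$ is linear in $v$. ∎

## C Proof of Lemma 2

Let $\gamma\sim\nu$, so that $\|\gamma\|_2=1$. For a vector-valued $q\in L_2(\nu)$, the operator $W_q\psi=\int q\psi\,d\nu$ satisfies

$$\|W_q\|_{\rm HS}=\|q\|_{L_2(\nu)},\qquad W_q\psi_\sigma(z)=\mathbb E\,q(z+\sigma\gamma).\tag{7}$$

**Step 1: Removing the Linear Part.** Let $G$ be the degree-one part of the Hermite expansion of $g$, and put $r=g-G$. Then $r$ is $\eta$-quasi-additive, and

$$\|G\|_{\rm HS}^2=n\,\mathbb E\|G\gamma\|^2\le n\,\mathbb E\|g(\gamma)\|^2\le n\Lambda^2.$$

Take independent $\gamma_1,\dots,\gamma_4\sim\nu$, and let $\gamma'=\frac12\sum_i\gamma_i$, which also has law $\nu$. Apply quasi-additivity to $\gamma'+\gamma'$, to the sum of the two pairs, and to each pair. This gives

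$$\Big\|2r(\gamma')-\sum_{i=1}^4r(\gamma_i)\Big\|_2\le(2+2\sqrt2+4)\eta\le9\eta.$$

Now condition on $\gamma_1$. The constant part of $r$ is multiplied by $-2$, and its part of degree $j\ge2$ is multiplied by $2^{1-j}-1$. All these factors have absolute value at least $1/2$. Therefore

$$\|r\|_{L_2(\nu)}\le18\eta.\tag{8}$$

**Step 2: Averaging over Random Sums.** We turn to part (a). Let $o$ be the odd part of $r$. It is $\eta$-quasi-additive, satisfies (8), and is within $\eta$ of $r$ on $\mathbb B^n$.

Write $M=4^a$ and $\alpha=2^{-a}$. Applying $\|o(2y)-2o(y)\|\le2\eta\|y\|$ at $a$ successive scales gives

$$\|o(x)-\alpha^{-1}o(\alpha x)\|\le a\eta\qquad(x\in\mathbb B^n).\tag{9}$$

Let $\bar\mu$ be the symmetrization of $\mu$. Let $X_1,\dots,X_M$ be i.i.d. with law $\bar\mu$, independent of $\gamma$. For $0\le j\le2a$, define

$$S_j=\alpha(X_1+\dots+X_{2^j}),\qquad o_j(x)=\mathbb E[o(S_j)\mid X_1=x].$$

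Also put $o_*(x)=\mathbb E[o(S_{2a}+\gamma)\mid X_1=x]$. These functions are odd, $o_0(x)=o(\alpha x)$, and $\|S_j\|_2\le\alpha2^{j/2}$.

For $j<2a$, write $S_{j+1}=S_j+S_j'$ and

$$D=o(S_{j+1})-o(S_j)-o(S_j').$$

Then $\|D\|_2\le2\eta\alpha2^{j/2}$. Since $\mathbb E\,o(S_j)=0$, we have

$$\mathbb E[D\mid X_i]=(o_{j+1}-o_j)(X_i)\qquad(1\le i\le2^{j+1}).$$

These are the projections of $D$ onto $2^{j+1}$ mutually orthogonal subspaces, namely the centered functions of a single $X_i$. By Bessel's inequality,

$$\|o_{j+1}-o_j\|_{L_2(\bar\mu)}\le2^{-(j+1)/2}\|D\|_2\le\sqrt2\,\eta\alpha.$$

The same argument applies to $D=o(S_{2a}+\gamma)-o(S_{2a})-o(\gamma)$, for which $\|D\|_2\le2\eta$. It gives $\|o_*-o_{2a}\|_{L_2(\bar\mu)}\le2\eta\alpha$.

Odd functions have the same norm under $\mu$ and $\bar\mu$. Summing these estimates, and using (9) and $\|r-o\|\le\eta$, we obtain

$$\|r-\alpha^{-1}o_*\|_{L_2(\mu)}\le(4a+3)\eta.\tag{10}$$

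**Step 3: Bounding the Norm of the Average.** Let $Z=\alpha(X_2+\dots+X_M)$ and $q(y)=\mathbb E\,o(y+Z)$. By (7), $o_*(x)=W_q\psi_1(\alpha x)$.

Since $\mathbb E\,o(Z)=0$ and $\|Z\|_2\le1$, quasi-additivity gives $\|q(y)-o(y)\|\le\eta(\|y\|+1)$. Hence $\|q\|_{L_2(\nu)}\le20\eta$. Thus $G+\alpha^{-1}o_*=W\phi_n^{\rm c}$ for an operator with

$$\|W\|_{\rm HS}^2\le2n\Lambda^2+800\,\eta^2Me^{n/M}.$$

The choice of $M$ gives $M\le4n$ and $e^{n/M}\le eT/n$. So $Me^{n/M}\le4eT$.

It remains to bound $a$. If $T\ge n^2$, then $M\le\max\{1,8n/\log T\}$. If $T<n^2$, then $\log T\le2\sqrt n$, so $M\le4n\le16(n/\log T)^2$. In both cases $a\le C(1+\log_+(n/\log T))$. With (10), this proves (a).

**Step 4: Long Horizons.** For part (b), Gaussian integration by parts gives $G=\mathbb E\,Dg(\gamma)$. Hence $\|G\|\le\Lambda$ and $\|G\|_{\rm HS}^2\le m\Lambda^2$.

Let $r_j(x)=\mathbb E\,r(x+\sigma_j\gamma)$. Since $r$ is $\eta$-quasi-affine,

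$$\|r(x+y)+r(x-y)-2r(x)\|\le2\eta\|y\|.$$

It follows that $\sup\|r-r_j\|\le\eta\sigma_j$.

Put $q_0=r$ and $q_j=r-r_j$ for $j\ge1$. With (8), we have $\|q_j\|_{L_2(\nu)}\le18\eta\sigma_j$ for all $j$. Because $\sigma_{j-1}^2=2\sigma_j^2$, equation (7) gives $W_{q_j}\psi_{\sigma_j}=r_j-r_{j-1}$ for $j\ge1$. Also $W_{q_0}\psi_1=r_0$. Therefore $G+r_{j_*}=W\phi^{\rm f}$, where

$$\|W\|_{\rm HS}^2\le2m\Lambda^2+648\,\eta^2\sum_{j\le j_*}\frac{\sigma_j^2b_j}{p_j}=2m\Lambda^2+648\,\eta^2\mathcal Z^2.$$

Since $k\ge3$, the summands of $\mathcal Z$ grow geometrically with ratio at least $2^{1/4}$. So $\mathcal Z\le7\sigma_{j_*}\sqrt T$. Finally, $b_{j_*+1}>T$ gives $\sigma_{j_*}\le4T^{-1/k}$. Both claims in (b) follow. ∎

## D Proof of Theorem 4.2

**Step 1: Analysis of REG.** Let $g:\mathbb R^k\to\mathbb R^m$ be $\eta$-quasi-affine and $\Lambda$-Lipschitz, with $g(0)=0$. We claim that on every sequence of at most $T$ examples,

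$$\sum_i\|y_i-\hat y_i\|^2\le C\Big(\sum_i\|y_i-g(z_i)\|^2+m\Lambda^2+\eta^2\mathsf L^2T\Big).\tag{11}$$

If $T<m$, this follows from $\|g(z_i)\|\le\Lambda$. If $T>e^k$, it follows from Lemmas 2(b) and 4.

Suppose $m\le T\le e^k$. By the definitions of $D_i$ and $\hat y_i$,

$$\|y_i-\hat y_i\|\le D_i(y_i)+D_i(\hat y_i)\le2D_i(y_i).$$

The update is that of Lemma 4, with scalar labels $\langle y_i,v_i\rangle$ and features $z_i\otimes\phi_m^{\rm c}(v_i)$. Its residual in round $i$ has absolute value $D_i(y_i)$. By (6), the residual of any comparator $W$ is at most

$$\|y_i-g(z_i)\|+6\eta+\|g^*(v_i)-W\phi_m^{\rm c}(v_i)\|.$$

Choose $W$ by applying Lemma 2(a) to $g^*$, with $n=m$ and with $\mu$ the empirical law of the $v_i$. Lemma 4 then gives

$$\sum_iD_i(y_i)^2\le C\Big(\sum_i\|y_i-g(z_i)\|^2+m(\Lambda+6\eta)^2+\eta^2T\Big(1+\log_+\frac m{\log T}\Big)^2\Big).$$

Here $m\le T$ and $T^{-1/k}\ge1/e$, so (11) follows.

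**Step 2: One Lead Time.** Fix $\lambda$ and $j<w$. Define

$$g_j(z)=\begin{cases}\Gamma_jf(\lambda\circ z)&\text{for latent predictions},\\ \Gamma_jf\big(\lambda\circ f^{-1}(e\kappa z)\big)&\text{for mixed predictions}.\end{cases}$$

This map vanishes at zero and is $C\rho^j$-Lipschitz. By Lemma 3, it is $C\delta\rho^j$-quasi-affine. Moreover,

$$\|\Gamma_jd_{t+j}-g_j(z_{t+j|t})\|\le C\rho^j\|s_{t+j}-\lambda\circ\tilde s_{t+j|t}\|.$$

Summing (11) over the $j+1$ copies gives

$$\mathcal E_j:=\sum_{t<T-j}\|\Gamma_jd_{t+j}-\hat y_{t,j}\|^2\le C\rho^{2j}\Big(E_j(\lambda)+(j+1)(m+\delta^2\mathsf L^2T)\Big).$$

**Step 3: Summing over Lead Times.** By Lemma 1 and the triangle inequality,

$$\sqrt{\mathsf{DR}}\le\sum_{j<w}\sqrt{\mathcal E_j}+C\rho^w\Big(\sum_t\|d_t\|^2\Big)^{1/2}.\tag{12}$$

Since $\sum_j\rho^j\sqrt{j+1}\le C$ and $\|d_t\|\le e\kappa$, minimizing over $\lambda$ gives

$$\mathsf{DR}\le C\big(\mathsf U+T\rho^{2w}+m+\delta^2\mathsf L^2T\big).$$

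Using $g=0$ in (11) instead gives $\mathcal E_j\le C\rho^{2j}\sum_t\|d_t\|^2$. By (12) and Lemma 1, $\mathsf{DR}\le C\min\{T,J^\star\}$. This supplies both the cap at one in $\Delta$ and the bound $J\le CJ^\star$. ∎

## E Proof of Theorem 4.1

**Step 1: Reduction to Hidden Signs.** Let $\theta$ be an orthogonal matrix that maps $\mathbb R^m\times\{0\}$ onto the row space of $\Gamma_0$. Then $\|\Gamma_0\theta h\|\ge c\|h\|$ for $h\in\mathbb R^m\times\{0\}$.

Let $\xi_0,\dots,\xi_{T-1}$ be independent uniform signs. In each construction below, the predictions shown to the policy do not depend on the signs. The prediction of $s_t$ is the same vector $\tilde s_t$ at every lead time. In addition,

$$\varphi(s_t)=a_t+\xi_th_t$$

for deterministic vectors $a_t\in\mathbb R^k$ and $h_t\in\mathbb R^m\times\{0\}$.

The vector $y_t-\hat y_t-\xi_t\Gamma_0\theta h_t$ is then independent of $\xi_t$. By Lemma 1,

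$$\mathbb E[\mathsf{DR}]\ge c\sum_t\|h_t\|^2.\tag{13}$$

Some fixed choice of signs attains this average. We give one construction for each term of $\Delta$.

**Step 2: A Near-Isometry That Rotates Many Planes.** Suppose $m/\log T\ge320^2$. Put

$$b=\lfloor m/3\rfloor\ge m/5,\qquad\zeta=\sqrt{4\log T/b},\qquad\beta=\sqrt{2\zeta}.$$

Then $\zeta<\beta<1/2$.

There are unit vectors $v_0,\dots,v_{T-1}\in\mathbb R^b$ with $|\langle v_t,v_{t'}\rangle|\le\zeta$ for $t\ne t'$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2T^{-2}$.

Identify the first $3b$ coordinates of $\mathbb R^k$ with $\mathbb R^3\otimes\mathbb R^b$. In $\mathbb R^3$, let

$$p=\frac{e_1+e_2}{\sqrt2},\qquad q=\frac{e_1-e_2}{\sqrt2},\qquad\Pi=qq^\top+e_3e_3^\top,\qquad\Omega=e_3q^\top-qe_3^\top.$$

Put $\Pi_t=\Pi\otimes v_tv_t^\top$ and $\Omega_t=\Omega\otimes v_tv_t^\top$, extended by zero to $\mathbb R^k$. Thus $\Pi_t$ projects onto a plane, and $\Omega_t$ generates the rotations of that plane. Define

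$$V(x)=\sum_{t=0}^{T-1}\xi_t\log_+\Big(\frac{\|\Pi_tx\|}{\beta\|x\|}\Big)\,\Omega_tx,\qquad V(0)=0.$$

This field is homogeneous of degree one and Lipschitz on the sphere, so it is globally Lipschitz. We show that

$$|\langle V(x)-V(x'),x-x'\rangle|\le4\|x-x'\|^2.\tag{14}$$

For $x\ne0$, let $I=\{t:\|\Pi_tx\|>\beta\|x\|\}$ be the set of active terms. Gershgorin's theorem, applied to the Gram matrix of $(v_t)_{t\in I}$, gives $\|\sum_{t\in I}\Pi_t\|\le1+|I|\zeta$. Testing this bound on $x$ yields

$$2|I|\zeta=|I|\beta^2\le1+|I|\zeta.$$

Hence $|I|\zeta\le1$, and

$$\sum_{t\in I}\|\Pi_ty\|^2\le2\|y\|^2\qquad\text{for all }y.\tag{15}$$

Outside the quadrics $\|\Pi_tx\|=\beta\|x\|$, the field is smooth. Since each $\Omega_t$ is skew-symmetric,

$$\langle y,DV(x)y\rangle=\sum_{t\in I}\xi_t\Big(\frac{\langle\Pi_tx,y\rangle}{\|\Pi_tx\|^2}-\frac{\langle x,y\rangle}{\|x\|^2}\Big)\langle\Omega_tx,y\rangle.$$

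Now $|\langle\Omega_tx,y\rangle|\le\|\Pi_tx\|\|\Pi_ty\|$. By (15) and Cauchy–Schwarz,

$$|\langle y,DV(x)y\rangle|\le\sum_{t\in I}\|\Pi_ty\|^2+\frac{\|y\|}{\|x\|}\sum_{t\in I}\|\Pi_tx\|\|\Pi_ty\|\le4\|y\|^2.$$

A segment with an endpoint outside the quadrics meets them finitely often. Integrating along such segments, and then using continuity, proves (14).

Let $\varphi$ be the flow of $V$ for a time $\tau\le\delta/4$. It is a bijection that fixes the origin. By (14) and Grönwall's inequality, it is $e^\delta$-bi-Lipschitz for every choice of signs.

**Step 3: The Logarithmic Term.** If $x\in\mathbb R^3\otimes v_t$ and $t'\ne t$, then $\|\Pi_{t'}x\|\le\zeta\|x\|$. So only term $t$ of $V$ can be active on this subspace. The flow there is a rotation generated by $\Omega_t$. It preserves $\|x\|$ and $\|\Pi_tx\|$, so each point has constant angular speed.

Take

$$s_t=2^{-1/2}e_1\otimes v_t=\tfrac12(p+q)\otimes v_t.$$

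Since $\|\Pi_ts_t\|/\|s_t\|=2^{-1/2}$, its angular speed is

$$\log\frac1{\sqrt2\beta}=\frac14\log\frac b{64\log T}\ge\frac18\log\frac m{\log T}.$$

We can therefore choose $\tau$ so that the angle is

$$\omega=\min\Big\{\frac\pi2,\ \frac\delta{32}\log\frac m{\log T}\Big\}.$$

Then

$$\varphi(s_t)=\tfrac12\big(p+q\cos\omega+\xi_te_3\sin\omega\big)\otimes v_t,\qquad\|h_t\|=\tfrac12\sin\omega\ge\omega/\pi.$$

For (a), predict $\tilde s_t=s_t$. For (b), predict $\tilde s_t=p\otimes v_t$. The flow fixes this vector, so its mixed image does not depend on the signs. Also $s_t=\lambda\circ\tilde s_t$, where $\lambda$ is the indicator of the block $e_1\otimes\mathbb R^b$. Hence $\mathsf U=0$.

In both cases, (13) gives

$$\mathbb E[\mathsf{DR}]\ge cT\min\Big\{1,\ \delta^2\log^2\frac m{\log T}\Big\}.$$

**Step 4: The Nonparametric Term.** Let $r=T^{-1/k}/20$. Take a ball of radius $0.1$ whose center has norm $0.4$. A volume comparison shows that it contains $T$ points $s_t$ at mutual distance at least $2r$. Define

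$$\varphi(x)=x+\frac\delta2\sum_t\xi_t\max\{r-\|x-s_t\|,0\}\,e_1.$$

The bumps have disjoint interiors, so the perturbation is $\delta/2$-Lipschitz. Hence $\varphi$ is an $e^\delta$-bi-Lipschitz bijection. It equals the identity outside $\{0.25\le\|x\|\le0.55\}$, and $h_t=\frac12\delta r\,e_1$.

For (a), predict $s_t$. For (b), predict $2s_t$ and take $\lambda=\frac12\mathbf 1$. This prediction has norm between $0.6$ and $1$, so $\varphi$ fixes it. In both cases, (13) gives $\mathbb E[\mathsf{DR}]\ge c\delta^2T^{1-2/k}$.

**Step 5: The Linear Term.** Let $N=\min\{T,m,k-1\}$, which is at least $\frac12\min\{T,m\}$. Predict $\tilde s_t=e_{t+1}$ for $t<N$, and $\tilde s_t=e_k$ afterwards.

For (a), let $s_t=\tilde s_t$, and let $\varphi$ multiply coordinate $t+1$ by $\xi_t$ for each $t<N$.

For (b), let $\varphi$ be the identity and let $s_t=\lambda\circ\tilde s_t$. Here $\lambda(t+1)=(3+\xi_t)/4$ for $t<N$, and the other entries of $\lambda$ equal one.

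In both cases $\|h_t\|\ge1/4$ for $t<N$, so $\mathbb E[\mathsf{DR}]\ge c\min\{T,m\}$.

**Step 6: Combining the Constructions.** We have

$$\Delta\le\min\Big\{1,\frac mT\Big\}+2\min\Big\{1,\delta^2\log_+^2\frac m{\log T}\Big\}+2\delta^2T^{-2/k}.$$

Steps 5 and 4 cover the first and third terms. The middle term vanishes if $m\le\log T$, and Step 3 covers it if $m/\log T\ge320^2$. In the remaining range, the logarithm is bounded and $T^{-1/k}\ge1/e$, so Step 4 covers it.

The best of the three constructions therefore gives $\mathbb E[\mathsf{DR}]\ge cT\Delta$. Each has $1/4\le\|s_t\|\le1$, so $J^\star=\Theta(T)$ by Lemma 1. ∎

## F Proof of Proposition 4.4

Both parts use Algorithm 1 with a different learner.

**Part (a).** The policy can compute past latent variables as $s_t=f^{-1}(d_t)$. Run the update of Lemma 4 with feature $\tilde s_{t+j|t}$ and label $s_{t+j}$. When it predicts $\hat s$, set $\hat y_{t,j}=\Gamma_jf(\hat s)$.

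The comparator $\operatorname{diag}(\lambda)$ has squared Hilbert–Schmidt norm at most $k$. Hence $\mathcal E_j\le C\rho^{2j}(E_j(\lambda)+(j+1)k)$, and (12) gives the claim.

**Part (b).** Let $g$ be $\eta$-quasi-additive and $\Lambda$-Lipschitz, and let $X\in\mathbb B^k$ have independent coordinates. Write the orthogonal Hoeffding decomposition as $g(X)=\sum_Hg_H$, indexed by sets $H$ of coordinates.

For a set $I$, let $X_I$ be $X$ with the coordinates outside $I$ set to zero. Then

$$\|g(X)-g(X_I)-g(X_{I^c})\|\le\sqrt2\,\eta.$$

If $H$ meets both $I$ and $I^c$, then $g_H$ is orthogonal to $g(X_I)+g(X_{I^c})$. The squared norms of these components therefore sum to at most $2\eta^2$. A uniformly random $I$ splits each $H$ with $|H|\ge2$ with probability at least $1/2$. So

$$\sum_{|H|\ge2}\|g_H\|_2^2\le4\eta^2.$$

The remaining components have the form $a_0+\sum_ia_i(X(i))$. Here $a_i$ is obtained by averaging $g$ over the other coordinates and subtracting the value at zero. Each $a_i$ is thus $\Lambda$-Lipschitz with $a_i(0)=0$, and $\|a_0\|\le\Lambda(1+\sqrt k)$.

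Let $\chi_y\in L_2[-1,1]$ be the indicator of the interval between $0$ and $y$, multiplied by the sign of $y$. Use the features

$$\phi(x)=2^{-1/2}\big(1,\ k^{-1/4}(\chi_{x(i)})_{i\le k}\big),$$

which have norm at most one on $\mathbb B^k$. Since $a_i(y)=\int a_i'\chi_y$, there is a $W$ with

$$\|g(X)-W\phi(X)\|_2\le2\eta,\qquad\|W\|_{\rm HS}^2\le Ck^{3/2}\Lambda^2.$$

Run the update of Lemma 4 with these features, and apply the last display to $g=g_j$. This gives

$$\mathcal E_j\le C\rho^{2j}\big(E_j(\lambda)+(j+1)k^{3/2}+\mathcal A_j\big),$$

where the rescaled approximation error $\mathcal A_j\ge0$ satisfies $\mathbb E[\mathcal A_j]\le C\delta^2T$. Substitute into (12) and take $L_2$ norms. ∎
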